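\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\PP}{\mathscr P}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\title{On Exact Convergence Conditions for Block-Regularized Iterative Methods with Variable Regularization for Indefinite Least-Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The block-regularized splitting (BRS) iteration for a uniquely solvable indefinite least-squares problem is known to converge for every fixed shift $\alpha>0$ and every fixed symmetric positive definite regularization matrix. We replace this sufficient condition by exact ones and allow the matrix to change at every step. Write the normal matrix as $P-Q$, where $P$ and $Q$ are the Gram matrices of the positively and negatively weighted rows. For fixed $\alpha\ge0$ and symmetric $S$, the stationary iteration converges if and only if $2(2\alpha+1)S+P+Q$ is positive definite. For each problem with at least two unknowns, the iteration converges for all bounded sequences of regularization matrices with symmetric parts at least $S$ if and only if, in addition, $2S+P+Q-2\alpha(P-Q)$ is positive semidefinite. Convergence is then linear. If only the second condition fails, a periodic sequence of symmetric matrices causes exponential divergence. We also treat truncated inner conjugate gradient solves and variable shifts, and we determine the worst-case convergence factor in an explicit parameter range.
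\end{abstract}

\section{Introduction}
Given $A\in\R^{m\times n}$, $b\in\R^m$ and $\mathcal J=\diag(I_p,-I_q)$ with $p+q=m$, the indefinite least-squares (ILS) problem of Chandrasekaran, Gu and Sayed \cite{CGS} is
\begin{equation}\label{ILS}
\min_{x\in\R^n}\ (b-Ax)^T\mathcal J(b-Ax).
\end{equation}
It occurs in total least-squares \cite{GVL} and in $H^\infty$ estimation \cite{HSK}. Let $A_1$ and $A_2$ consist of the first $p$ and the last $q$ rows of $A$, and put
\[
P=A_1^TA_1,\qquad Q=A_2^TA_2,\qquad H=A^T\mathcal JA=P-Q .
\]
The normal equation is $Hx=A^T\mathcal Jb$. Our standing assumption is that \eqref{ILS} has a unique minimizer, that is, $H$ is symmetric positive definite (SPD). The extreme eigenvalues of $P^{-1}Q$ then satisfy $0\le\mu_{\min}\le\mu_{\max}<1$.

Dense problems of moderate size are solved by the QR-Cholesky method \cite{CGS} or by hyperbolic QR factorization \cite{BHP}. Iterative methods for large problems include preconditioned conjugate gradients (PCG) \cite{LiuLi}, block SOR \cite{LiuLiu}, a variable parameter Uzawa method \cite{MXL} and randomized splitting methods \cite{ZL}. Xin and Meng \cite{XM} studied three block splittings of an augmented system, and Salkuyeh \cite{Sal} found the optimal parameter of another. Kaveh Shaldehi and Salkuyeh \cite{KS} gave sufficient convergence conditions for block splittings in which $P$ is replaced by a fixed SPD approximation. Li and Meng \cite{LM} analyzed a double splitting of the normal equation.

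Recently, Khatun \cite{Kh} introduced the block-regularized splitting (BRS) iteration, which depends on a shift $\alpha$ and a regularization matrix $S$. The main theorem of that paper \cite[Theorem~1]{Kh} states that the iteration matrix has spectral radius less than one whenever $\alpha>0$ and $S$ is SPD. The theorem does not say which hypotheses are necessary, and it does not apply when the splitting changes between steps. Such changes occur when $S$ is adapted, and also when the inner systems are solved approximately by PCG, a solver suggested in \cite[Remark~1]{Kh}. We show that they can destroy convergence, and we determine, for each individual problem with $n\ge2$, exactly when this is possible.

Our contributions are the following.
\begin{itemize}
\item For $\alpha\ge0$ and symmetric, possibly indefinite, $S$, one matrix inequality characterizes convergence of the stationary method. For $n\ge2$, adding a second inequality characterizes convergence for all bounded, possibly nonsymmetric, sequences $S_k$ whose symmetric parts are at least $S$ (Theorem~\ref{main}).
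\item In particular, for $n\ge2$, all bounded SPD sequences give convergence if and only if
\begin{equation}\label{astar}
\alpha\le\alpha_*:=\frac{1+\mu_{\min}}{2(1-\mu_{\min})} .
\end{equation}
\item For $n\ge2$ and a convergent stationary method, the second inequality also decides whether convergence survives all inner PCG solves with at least one step and SPD preconditioners of bounded condition number (Theorem~\ref{pcg}).
\item For $\alpha<\alpha_*$, we bound the convergence factor over all symmetric sequences $0\preceq S_k\preceq\bar S$. The bound is exact whenever the stationary factor for $\bar S$ is at least $4\alpha/((2\alpha+1)(1+\mu_{\min}))$ (Theorem~\ref{rate}). We also give a sufficient condition under which the shift may vary (Theorem~\ref{shift}).
\end{itemize}

The stationary criterion is a short extension of the eigenvalue argument in \cite{Kh}; the main work concerns variable matrices. Our convergence proofs for a fixed shift use the frequency-domain method behind the circle criterion \cite{Zames}, which was applied to optimization algorithms in \cite{LRP,Gannot}. In general this method gives only sufficient conditions. The construction in Lemma~\ref{growth} shows that here the condition is also necessary, for every problem with $n\ge2$. When $A_2=0$, the value $\alpha_*=1/2$ corresponds to the bound $1/3$ of Alvarez and Attouch \cite{AA} for the inertial proximal method (Remark~\ref{inertial}). Related bounds for families of operators appear in \cite{MFP}, and planar rotations are used in \cite{CP} to test the tightness of such bounds.

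Section~\ref{sec2} describes the iteration, and Section~\ref{sec3} proves the convergence criteria. Section~\ref{sec4} treats inexact solves, convergence factors and variable shifts. Section~\ref{sec5} gives two examples, and Section~\ref{sec6} concludes.

\medskip\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\kappa_2(\cdot)$ for the spectral condition number, $\rho(\cdot)$ for the spectral radius and $\xi^*$ for the conjugate transpose. For Hermitian matrices, $X\succ Y$ ($X\succeq Y$) means that $X-Y$ is positive definite (semidefinite). The letter $C$ denotes constants that do not depend on the iteration index or on the initial guess.

\section{Block Regularized Splitting with Variable Regularization}\label{sec2}
Partition $b$ into $b_1\in\R^p$ and $b_2\in\R^q$. With $v=b_1-A_1x$ and $w=b_2-A_2x$, the normal equation becomes
\begin{equation}\label{aug}
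\K u:=\begin{bmatrix}I_p&A_1&0\\-A_1^T&0&A_2^T\\0&A_2&I_q\end{bmatrix}
\begin{bmatrix}v\\x\\w\end{bmatrix}=\begin{bmatrix}b_1\\0\\b_2\end{bmatrix}=:f .
\end{equation}
Let $u_*$ be its unique solution. The BRS preconditioner of \cite{Kh} and its iteration matrix are
\[
\PP(\alpha,S)=\begin{bmatrix}(\alpha+1)I_p&A_1&0\\-A_1^T&S&0\\0&A_2&(\alpha+1)I_q\end{bmatrix},
\qquad \G(\alpha,S)=I-\PP(\alpha,S)^{-1}\K .
\]
The value $\alpha=0$ gives the relaxed preconditioner of \cite{Kh}. For $\alpha\ge0$ and $S_k\in\R^{n\times n}$, we study
\begin{equation}\label{iter}
u_{k+1}=u_k+\PP(\alpha,S_k)^{-1}(f-\K u_k),\qquad k=0,1,2,\dots
\end{equation}
Put
\[
\gamma=\frac{\alpha}{\alpha+1}\in[0,1),\qquad X_k=S_k+(1-\gamma)P,\qquad B=\gamma P-Q .
\]
Block elimination shows that $\PP(\alpha,S_k)$ is nonsingular exactly when $X_k$ is, and it turns \eqref{iter} into Algorithm~\ref{alg}. We say that the iteration \emph{converges} if every $X_k$ is nonsingular and $u_k\to u_*$ for every $u_0$. It converges \emph{linearly} if, moreover, $\|u_k-u_*\|\le C\varrho^k\|u_0-u_*\|$ for some $\varrho<1$.

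\begin{algorithm}[ht]
\caption{Step $k$ of the BRS iteration}\label{alg}
\begin{algorithmic}[1]
\State Compute $[r_1^T,r_2^T,r_3^T]^T=f-\K u_k$ and $g_k=r_2+(1-\gamma)A_1^Tr_1$.
\State Solve $X_kd_k=g_k$.
\State Set $x_{k+1}=x_k+d_k$.
\State Set $v_{k+1}=v_k+(1-\gamma)(r_1-A_1d_k)$ and $w_{k+1}=w_k+(1-\gamma)(r_3-A_2d_k)$.
\end{algorithmic}
\end{algorithm}

The errors $u_k-u_*$ obey the same recurrence with $f=0$, so in all proofs we take $b=0$ and $u_*=0$. By a \emph{trajectory} we mean a sequence $(u_k)$ produced by Algorithm~\ref{alg} when line~2 is replaced by an arbitrary choice of $d_k\in\R^n$. In terms of $\hat v_k=v_k+A_1x_k$ and $\hat w_k=w_k+A_2x_k$, the trajectories are the solutions of
\begin{equation}\label{traj}
x_{k+1}=x_k+d_k,\qquad \hat v_{k+1}=\gamma(\hat v_k+A_1d_k),\qquad \hat w_{k+1}=\gamma(\hat w_k+A_2d_k).
\end{equation}
Define
\begin{equation}\label{sy}
s_k=\gamma A_1^T\hat v_k-A_2^T\hat w_k,\qquad y_k=s_k-Hx_k-(1-\gamma)Pd_k .
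\end{equation}
Line~1 gives $g_k=s_k-Hx_k=y_k+(1-\gamma)Pd_k$. Hence line~2 is equivalent to $y_k=S_kd_k$. Furthermore, \eqref{traj} implies
\begin{equation}\label{srec}
s_{k+1}=\gamma(s_k+Bd_k),\qquad s_k=\gamma^ks_0+B\sum_{j=0}^{k-1}\gamma^{k-j}d_j .
\end{equation}

\begin{remark}\label{recover}
By \eqref{traj}, the vectors $\hat v_k$ and $\hat w_k$ are geometrically weighted sums of the initial data and the earlier $d_j$. Since $H$ is nonsingular, \eqref{sy} then determines $x_k$. Thus $d_k\to0$ and $y_k\to0$ imply $u_k\to0$. Likewise, if $\varrho>\gamma$ and $\|d_k\|+\|y_k\|\le C\varrho^k\|u_0\|$, then $\|u_k\|$ satisfies a bound of the same form.
\end{remark}

\section{Convergence Analysis of the BRS Iterative Method}\label{sec3}
In this section $\alpha\ge0$ and $S$ is symmetric. The criteria involve the matrices
\begin{equation}\label{M12}
M_1=2(2\alpha+1)S+P+Q,\qquad M_2=2S+P+Q-2\alpha H .
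\end{equation}
Write $X=S+(1-\gamma)P$. Since $Q\prec P$ and $1/(2\alpha+1)\le1-\gamma$, we have
\begin{equation}\label{Xpos}
M_1\succ0\quad\Longrightarrow\quad X\succ0 .
\end{equation}
The first two lemmas serve the stationary case.

\begin{lemma}[\cite{Young}]\label{young}
For real $c_0$ and $c_1$, both zeros of $\lambda^2+c_1\lambda+c_0$ have modulus less than one if and only if $|c_0|<1$ and $|c_1|<1+c_0$.
\end{lemma}

\begin{lemma}\label{eig}
Let $X$ be nonsingular, and put
\[
\chi(z)=(1-z)(1-\gamma z),\qquad L(z)=\chi(z)S+(1-\gamma)(P-zQ).
\]
If $z\ne0$ and $\gamma z\ne1$, then $1/z$ is an eigenvalue of $\G(\alpha,S)$ if and only if $L(z)$ is singular.
\end{lemma}
\begin{proof}
We have
\[
\PP(\alpha,S)\bigl(I-z\G(\alpha,S)\bigr)=
\begin{bmatrix}\frac{1-\gamma z}{1-\gamma}I_p&A_1&0\\-A_1^T&(1-z)S&zA_2^T\\0&A_2&\frac{1-\gamma z}{1-\gamma}I_q\end{bmatrix}.
\]
Eliminating the first and third blocks leaves the Schur complement $L(z)/(1-\gamma z)$.
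\end{proof}

For variable matrices we use the Poisson kernel $t$ and a symmetric matrix function $\Phi$:
\[
t(\omega)=\sum_{j\in\mathbb Z}\gamma^{|j|}e^{ij\omega}=\frac{1-\gamma^2}{|1-\gamma e^{i\omega}|^2},
\qquad \Phi(\omega)=2S+(1-\gamma)P-t(\omega)B .
\]
Since $t(0)=2\alpha+1$ and $t(\pi)=1/(2\alpha+1)$, substitution gives
\begin{equation}\label{ends}
\Phi(0)=M_2,\qquad \Phi(\pi)=\frac{M_1}{2\alpha+1}.
\end{equation}
From \eqref{sy}, $x_{k+1}=x_k+d_k$ and $H-2(1-\gamma)P=B-(1-\gamma)P$, every trajectory satisfies
\begin{equation}\label{step}
2d_k^T(y_k-Sd_k)=x_k^THx_k-x_{k+1}^THx_{k+1}+2d_k^Ts_k+d_k^T\bigl(B-2S-(1-\gamma)P\bigr)d_k .
\end{equation}

\begin{lemma}\label{decay}
Let $M_1\succ0$, $M_2\succeq0$ and $C_0>0$. There are $C$ and $\varrho<1$ such that every trajectory with
\begin{equation}\label{adm}
d_k^Ty_k\ge d_k^TSd_k,\qquad \|y_k\|\le C_0\|d_k\|\qquad(k\ge0)
\end{equation}
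satisfies $\|u_k\|\le C\varrho^k\|u_0\|$.
\end{lemma}
\begin{proof}
Put
\[
\eta(\omega)=\frac{(1+\gamma)^2|1-e^{i\omega}|^2}{4|1-\gamma e^{i\omega}|^2}.
\]
The identity $|1-\gamma e^{i\omega}|^2=(1-\gamma)^2+\gamma|1-e^{i\omega}|^2$ gives $\frac14|1-e^{i\omega}|^2\le\eta\le1$ and $t(\omega)=(1-\eta)t(0)+\eta\,t(\pi)$. By \eqref{ends},
\begin{equation}\label{lower}
\Phi(\omega)=(1-\eta)M_2+\frac{\eta\,M_1}{2\alpha+1}\succeq c\,|1-e^{i\omega}|^2I,
\qquad c=\frac{\lambda_{\min}(M_1)}{4(2\alpha+1)}>0 .
\end{equation}

Fix $N\ge1$ and let $D(\omega)=\sum_{k<N}d_ke^{ik\omega}$. By \eqref{srec},
\[
\sum_{k<N}\bigl(2d_k^Ts_k+d_k^TBd_k\bigr)=2\sum_{k<N}\gamma^kd_k^Ts_0+\sum_{j,k<N}\gamma^{|j-k|}d_k^TBd_j ,
\]
and the double sum equals $\frac1{2\pi}\int_0^{2\pi}t\,D^*BD\,d\omega$. Summing \eqref{step}, whose left side is nonnegative, we obtain
\begin{equation}\label{energy}
x_N^THx_N+\frac1{2\pi}\int_0^{2\pi}D^*\Phi D\,d\omega\le x_0^THx_0+2\sum_{k<N}\gamma^kd_k^Ts_0 .
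\end{equation}
Let $\Lambda_N^2=\sum_{k<N}\|d_k-d_{k-1}\|^2$, with $d_{-1}=0$. By \eqref{lower} and Parseval's identity, the integral term in \eqref{energy} is at least $c\Lambda_N^2$. Also $\|d_k\|\le\sqrt{k+1}\,\Lambda_N$ for $k<N$. Hence
\[
x_N^THx_N+c\Lambda_N^2\le C\|u_0\|^2+C\|u_0\|\Lambda_N ,
\]
so $\Lambda_N$ and $\|x_N\|$ are at most $C\|u_0\|$, uniformly in $N$. A bound of this form follows for $d_k=x_{k+1}-x_k$. By \eqref{traj}, there is then a constant $C_1$, the same for all trajectories satisfying \eqref{adm}, with
\begin{equation}\label{bounded}
\|u_k\|\le C_1\|u_0\|\qquad(k\ge0).
\end{equation}

Since $\Lambda_N$ is bounded, $d_k-d_{k-1}\to0$. For each fixed $J\ge1$, this gives $x_{k+J}-x_k-Jd_k\to0$, and therefore $\limsup_k\|d_k\|\le2C_1\|u_0\|/J$. Thus $d_k\to0$. By \eqref{adm}, $y_k\to0$, and Remark~\ref{recover} gives $u_k\to0$.

It remains to obtain a uniform rate. The trajectories that satisfy \eqref{adm} and $\|u_0\|\le1$ form a closed set in the product topology, and this set is compact by \eqref{bounded}. It is covered by the open sets $\{\|u_k\|<1/(2C_1)\}$, $k\ge0$, and hence by those with $k\le K$ for some $K\ge1$. Conditions \eqref{traj} and \eqref{adm} are preserved by scaling and by shifting the index. So \eqref{bounded} gives $\|u_K\|\le1/2$ on the compact set, and then $\|u_{k+K}\|\le\frac12\|u_k\|$ for all $k$ and all trajectories satisfying \eqref{adm}. Together with \eqref{bounded}, this proves the lemma with $\varrho=2^{-1/K}$.
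\end{proof}

The next lemma supplies the converse. A slow oscillation along a negative direction of $M_2$ satisfies the first inequality in \eqref{adm} on average, but it need not do so at every step. We correct the individual steps by adding a large, nearly constant component in an $H$-orthogonal direction. The average surplus then makes this component grow.

\begin{lemma}\label{growth}
Let $n\ge2$, and suppose that $M_2$ has a negative eigenvalue. There are an integer $N\ge1$, a number $\theta>1$ and a trajectory such that, for all $k\ge0$,
\[
u_{k+N}=\theta^Nu_k\ne0,\qquad d_k\ne0,\qquad d_k^Ty_k=d_k^TSd_k .
\]
\end{lemma}
\begin{proof}
Suppose that $\theta>\gamma$ and that $(\theta^{-k}x_k)_{k\in\mathbb Z}$ is $N$-periodic. Put $d_k=x_{k+1}-x_k$ and
\[
\hat v_k=A_1\sum_{j\ge1}\gamma^jd_{k-j},\qquad \hat w_k=A_2\sum_{j\ge1}\gamma^jd_{k-j}.
\]
These series converge and satisfy \eqref{traj}. They therefore define a trajectory with $u_{k+N}=\theta^Nu_k$ and $s_k=B\sum_{j\ge1}\gamma^jd_{k-j}$. For this trajectory,
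\begin{equation}\label{Delta}
\Delta_k:=d_k^T(y_k-Sd_k)=-d_k^THx_k-d_k^TXd_k+\sum_{j\ge1}\gamma^jd_k^TBd_{k-j},
\end{equation}
and $\Delta_{k+N}=\theta^{2N}\Delta_k$. We must arrange $\Delta_0=\dots=\Delta_{N-1}=0$ with $\theta>1$.

\emph{Step 1: the oscillation.} Choose $\xi\in\R^n$ with $\xi^TM_2\xi<0$. By \eqref{ends} and continuity, there is an even $N\ge4$ such that $\xi^T\Phi(\omega)\xi<0$ for $\omega=2\pi/N$. Apply the construction above with $\theta=1$ to $x_k^0=\cos(k\omega)\xi$, and let $\Delta_k^0$ be the resulting values of \eqref{Delta}. The increments are $d_k^0=\delta_k\xi$, where
\[
\delta_k=-2\sin(\omega/2)\sin\bigl((2k+1)\pi/N\bigr).
\]
They are nonzero because $N$ is even. Moreover, $\sum_{k=0}^{N-1}\delta_k\delta_{k-j}=\cos(j\omega)\sum_{k=0}^{N-1}\delta_k^2$. Sum \eqref{step} over one period. The terms in $H$ cancel, and $1+2\sum_{j\ge1}\gamma^j\cos(j\omega)=t(\omega)$, so
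\begin{equation}\label{mean}
2\sum_{k=0}^{N-1}\Delta_k^0=-\,\xi^T\Phi(\omega)\xi\sum_{k=0}^{N-1}\delta_k^2>0 .
\end{equation}

\emph{Step 2: the second direction.} Since $n\ge2$, there is $\xi'\in\R^n$ with $\xi^TH\xi'=0$ and $(\xi')^TH\xi'=1$. Let $\tau\in\R$, and let $(\psi_k)$ be a real $N$-periodic sequence with $\psi_0=0$. For small $\varepsilon\ne0$, put
\[
\theta=1+\tau\varepsilon^2,\qquad x_k=\theta^k\bigl(x_k^0+(\varepsilon^{-1}+\varepsilon\psi_k)\xi'\bigr).
\]
Then
\begin{align*}
d_k&=\theta^k\bigl(\theta x_{k+1}^0-x_k^0+\varepsilon(\tau+\theta\psi_{k+1}-\psi_k)\xi'\bigr),\\
d_k^THx_k&=\theta^{2k}\bigl((\theta x_{k+1}^0-x_k^0)^THx_k^0+(\tau+\theta\psi_{k+1}-\psi_k)(1+\varepsilon^2\psi_k)\bigr).
\end{align*}
Neither expression contains a negative power of $\varepsilon$. By periodicity, the series in \eqref{Delta} equals the sum of its first $N$ terms divided by $1-(\gamma/\theta)^N$. Hence $\Delta_0,\dots,\Delta_{N-1}$ extend to smooth functions of $(\varepsilon,\tau,\psi_1,\dots,\psi_{N-1})$ near $\varepsilon=0$, and
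\begin{equation}\label{limit}
\Delta_k\big|_{\varepsilon=0}=\Delta_k^0-(\tau+\psi_{k+1}-\psi_k).
\end{equation}

\emph{Step 3: solving the equations.} The linear map
\[
(\tau,\psi_1,\dots,\psi_{N-1})\longmapsto(\tau+\psi_{k+1}-\psi_k)_{k=0}^{N-1}
\]
is a bijection of $\R^N$: the number $\tau$ is the mean of the image, and the $\psi_k$ are then found successively. At $\varepsilon=0$, the system $\Delta_0=\dots=\Delta_{N-1}=0$ therefore has a unique solution, at which its Jacobian is nonsingular. By \eqref{mean} and \eqref{limit}, this solution has $\tau>0$. The implicit function theorem gives a nearby solution for all small $\varepsilon>0$. For small enough $\varepsilon$, it has $\tau>0$, so $\theta>1$. It also has $d_k\ne0$ and $x_k\ne0$ for $0\le k<N$, and hence for all $k$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Assume that $H$ is SPD. Let $\alpha\ge0$, let $S\in\R^{n\times n}$ be symmetric, and define $M_1$ and $M_2$ by \eqref{M12}.
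\begin{itemize}
\item[(a)] The stationary iteration, with $S_k=S$ for all $k$, converges if and only if $M_1\succ0$.
\item[(b)] If $M_1\succ0$ and $M_2\succeq0$, then \eqref{iter} converges linearly for every bounded sequence with $\frac12(S_k+S_k^T)\succeq S$. The constants depend only on $A_1$, $A_2$, $\alpha$, $S$ and $\sup_k\|S_k\|$.
\item[(c)] If $n\ge2$, $M_1\succ0$ and $M_2$ has a negative eigenvalue, then there is a periodic sequence of symmetric matrices $S_k\succ S$ for which \eqref{iter} is well defined and, for some initial guess, the error grows exponentially.
\end{itemize}
Consequently, for $n\ge2$, the iteration converges for all bounded sequences with $\frac12(S_k+S_k^T)\succeq S$ if and only if $M_1\succ0$ and $M_2\succeq0$.
\end{theorem}
\begin{proof}
(a) We have $L(0)=X$, $L(1)=(1-\gamma)H$ and $L(-1)=(1-\gamma)M_1$. Suppose that $M_1\succ0$, so that $X\succ0$ by \eqref{Xpos}. For a nonzero $\xi\in\mathbb C^n$, write $\xi^*L(z)\xi=\ell_0+\ell_1z+\ell_2z^2$. The coefficients are real, and
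\[
\ell_0=\xi^*X\xi>0,\qquad \ell_0-\ell_2=(1-\gamma)\xi^*(S+P)\xi>0,\qquad \ell_0+\ell_2>|\ell_1| .
\]
The last inequality holds because $L(\pm1)\succ0$. By Lemma~\ref{young}, both zeros of $\ell_0\lambda^2+\ell_1\lambda+\ell_2$ lie in the open unit disc. Hence $L(z)$ is nonsingular for $0<|z|\le1$, and Lemma~\ref{eig} gives $\rho(\G(\alpha,S))<1$.

Conversely, suppose that $X$ is nonsingular and $M_1$ is not positive definite. The smallest eigenvalue of $L(z)$ is positive at $z=1$ and nonpositive at $z=-1$, so it vanishes at some $z\in[-1,1)$. This point is nonzero because $L(0)=X$. Lemma~\ref{eig} gives $\rho(\G(\alpha,S))\ge1$.

(b) The symmetric part of $X_k$ is at least $X\succ0$, so $X_k$ is nonsingular. Since $y_k=S_kd_k$, the iterates satisfy \eqref{adm} for any $C_0\ge\sup_k\|S_k\|$. Lemma~\ref{decay} applies.

(c) Choose $c>0$ such that $M_2+4cI$ still has a negative eigenvalue. Apply Lemma~\ref{growth} with $S+2cI$ in place of $S$. Along the resulting trajectory, $h_k=y_k-(S+cI)d_k$ satisfies $h_k^Td_k=c\|d_k\|^2>0$. Define
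\[
S_k=S+cI+\frac{h_kh_k^T}{h_k^Td_k}.
\]
Then $S_k$ is symmetric, $S_k\succ S$ and $S_kd_k=y_k$. The sequence is $N$-periodic, because $h_k$ and $d_k$ are both multiplied by $\theta^N$ after $N$ steps. Since $X_k\succ X\succ0$, the iteration is well defined. Started at $u_0$, it reproduces the trajectory, so $u_{jN}=\theta^{jN}u_0\ne0$ for all $j$.
\end{proof}

If $S$ is SPD, then $M_1\succ0$, so part (a) contains \cite[Theorem~1]{Kh}. For $\alpha=0$ and $\hat P=S+P$, its condition reads $2\hat P-P+Q\succ0$, which is the sufficient condition obtained for related splittings in \cite[Theorem~2.2(ii)]{KS}. Note also that, by (a), each matrix $S_k$ in part (c) gives a convergent method when used alone.

\begin{corollary}\label{cor}
Let $H$ be SPD, $n\ge2$ and $\alpha\ge0$. The iteration \eqref{iter} converges for every bounded sequence of SPD matrices if and only if $\alpha\le\alpha_*$, with $\alpha_*$ as in \eqref{astar}. We have $\alpha_*\ge1/2$, with equality exactly when $A_2$ has a nontrivial null space.
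\end{corollary}
\begin{proof}
Take $S=0$ in Theorem~\ref{main}(b) and (c). Then $M_1=P+Q\succ0$. The matrix $M_2=(1-2\alpha)P+(1+2\alpha)Q$ is positive semidefinite if and only if $1-2\alpha+(1+2\alpha)\mu_{\min}\ge0$, that is, $\alpha\le\alpha_*$. Finally, $\alpha_*=1/2$ means $\mu_{\min}=0$.
\end{proof}

\begin{remark}\label{inertial}
Let $A_2=0$, $b=0$ and $S_k\succ0$, and put $z_k=-P^{-1}A_1^Tv_k$. Then $x_{k+1}=(\alpha+1)z_{k+1}-\alpha z_k$ and $S_kd_k=-Pz_{k+1}$. For $k\ge1$ this gives
\[
z_{k+1}=\bigl(I+(1-\gamma)S_k^{-1}P\bigr)^{-1}\bigl(z_k+\gamma(z_k-z_{k-1})\bigr),
\]
an inertial proximal step with inertia $\gamma$. The shift $\alpha=1/2$ corresponds to the value $\gamma=1/3$ in \cite{AA}.
\end{remark}

\section{Inexact Solves, Convergence Factors and Variable Shifts}\label{sec4}

\subsection{Algorithmic Implementation with Inner PCG Steps}
Keep $S$ fixed, and replace line~2 of Algorithm~\ref{alg} by one or more PCG steps for $Xd=g_k$, started from zero, with an SPD preconditioner $W_k$. The number of inner steps may depend on $k$. If $g_k=0$, we take $d_k=0$.

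\begin{theorem}\label{pcg}
Let $H$ be SPD, let $\alpha\ge0$, and let $S$ be symmetric with $M_1\succ0$.
\begin{itemize}
\item[(a)] If $M_2\succeq0$ and $\sup_k\kappa_2(W_k)<\infty$, then the inexact iteration converges linearly.
\item[(b)] If $n\ge2$ and $M_2$ has a negative eigenvalue, then there is a periodic sequence of SPD preconditioners for which the iteration with one inner step diverges exponentially from some initial guess.
\end{itemize}
\end{theorem}
\begin{proof}
(a) By \eqref{Xpos}, $X$ is SPD. If $g_k=0$, then $d_k=y_k=0$. Otherwise, $d_k$ is the $X$-orthogonal projection of $X^{-1}g_k$ onto a subspace containing $h=W_k^{-1}g_k$. Hence $d_k^Tg_k=d_k^TXd_k$, which means $d_k^Ty_k=d_k^TSd_k$. Moreover,
\[
h^TXd_k=h^Tg_k\ge\|h\|\,\|g_k\|/\kappa_2(W_k),
\]
so $\|g_k\|\le\kappa_2(W_k)\|X\|\,\|d_k\|$. Since $y_k=g_k-(1-\gamma)Pd_k$, condition \eqref{adm} holds for a fixed $C_0$, and Lemma~\ref{decay} applies.

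(b) The trajectory of Lemma~\ref{growth} satisfies $d_k^Tg_k=d_k^TXd_k>0$. As in \cite{KL}, we realize the prescribed direction by an SPD preconditioner. Put
\[
W_k=I-\frac{d_kd_k^T}{d_k^Td_k}+\frac{g_kg_k^T}{g_k^Td_k}.
\]
These matrices are SPD and $N$-periodic, and $W_k^{-1}g_k=d_k$. The first PCG step therefore has direction $d_k$ and step length $d_k^Tg_k/(d_k^TXd_k)=1$. Thus the inexact iteration reproduces the growing trajectory.
\end{proof}

In particular, part (a) applies to every SPD matrix $S$ when $\alpha\le\alpha_*$, and it needs no inner stopping tolerance.

\subsection{Spectral Analysis and the Worst-Case Convergence Factor}
For an SPD matrix $\bar S$, let $\rho_{\rm wc}$ be the supremum of $\limsup_k\|u_k-u_*\|^{1/k}$ for \eqref{iter}, taken over all initial guesses and all symmetric sequences with $0\preceq S_k\preceq\bar S$. No commutativity is assumed.

\begin{theorem}\label{rate}
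Let $H$ and $\bar S$ be SPD, and let $0\le\alpha<\alpha_*$. Put $\bar\rho=\rho(\G(\alpha,\bar S))$ and
\[
\rho_\alpha=\frac{4\alpha}{(2\alpha+1)(1+\mu_{\min})}.
\]
Then $\bar\rho\le\rho_{\rm wc}\le\max\{\bar\rho,\rho_\alpha\}<1$. In particular, $\rho_{\rm wc}=\bar\rho$ whenever $\bar\rho\ge\rho_\alpha$.
\end{theorem}
\begin{proof}
The constant sequence $S_k=\bar S$ gives the lower bound. We have $\bar\rho<1$ by Theorem~\ref{main}(a), and $\rho_\alpha<1$ is equivalent to $\alpha<\alpha_*$. Fix $r>1$ with $1/r>\max\{\bar\rho,\rho_\alpha\}$. Since
\[
\rho_\alpha=\frac{4\gamma}{(1+\gamma)(1+\mu_{\min})}\ge\gamma ,
\]
we have $\gamma r<1$ and $\chi(r)<0$. Form $L$ with $\bar S$ in place of $S$. By Lemma~\ref{eig}, it is nonsingular on $[1,r]$. As $L(1)\succ0$, it follows that $L(r)\succ0$, that is,
\[
(1-\gamma)(P-rQ)\succ|\chi(r)|\,\bar S .
\]
Thus $r\mu_{\max}<1$, the function
\[
\Psi(z)=\bar S^{-1}+(\alpha+1)\chi(z)(P-zQ)^{-1}
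\]
is analytic near the disc $|z|\le r$, and $\Psi(r)\succ0$.

We claim that
\begin{equation}\label{Psi}
\tfrac12\bigl(\Psi(z)+\Psi(z)^*\bigr)\succeq\Psi(r)\qquad(|z|=r).
\end{equation}
Let $\nu$ be an eigenvalue of $P^{-1}Q$, and put $\beta=-\chi(r)/(1-\nu r)>0$. For $|z|=r$ and $\zeta=\re z$, expansion gives
\[
|1-\nu z|^2\re\Bigl(\frac{\chi(z)}{1-\nu z}+\beta\Bigr)
=2\gamma\zeta^2-\bigl(1+\gamma+\nu(1+2\beta+\gamma r^2)\bigr)\zeta+c ,
\]
where $c$ does not depend on $\zeta$. This quadratic vanishes at $\zeta=r$. On $[-r,r]$, its derivative is at most $4\gamma r-(1+\gamma)(1+\mu_{\min})<0$, so it is nonnegative there. Hence $\re\bigl(\chi(z)/(1-\nu z)\bigr)\ge\chi(r)/(1-\nu r)$. Diagonalizing $P$ and $Q$ by one real congruence proves \eqref{Psi}.

Now consider the formal power series $d(z)=\sum d_kz^k$ and $y(z)=\sum y_kz^k$. By \eqref{traj} and \eqref{srec},
\[
\sum_kx_kz^k=\frac{x_0+zd(z)}{1-z},\qquad \sum_ks_kz^k=\frac{s_0+\gamma zBd(z)}{1-\gamma z}.
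\]
Substitution in \eqref{sy} yields
\[
\chi(z)y(z)+(1-\gamma)(P-zQ)d(z)=(1-z)s_0-(1-\gamma z)Hx_0=:a(z).
\]
With $F(z)=(\alpha+1)(P-zQ)^{-1}a(z)$, this becomes
\begin{equation}\label{series}
\bar S^{-1}y(z)-d(z)=\Psi(z)y(z)-F(z),
\end{equation}
and $\|F(z)\|\le C\|u_0\|$ for $|z|\le r$.

From $0\preceq S_k\preceq\bar S$ we get $S_k\bar S^{-1}S_k\preceq S_k$, and hence $y_k^T(\bar S^{-1}y_k-d_k)\le0$. Replacing $y(z)$ by $Y(z)=\sum_{k<N}y_kz^k$ does not change the first $N$ coefficients on the right of \eqref{series}. Let $\|\cdot\|_r$ denote the mean-square norm on $|z|=r$. Parseval's identity and \eqref{Psi} give
\[
0\ge\sum_{k<N}r^{2k}y_k^T(\bar S^{-1}y_k-d_k)\ge\lambda_{\min}(\Psi(r))\|Y\|_r^2-\|Y\|_r\|F\|_r .
\]
Letting $N\to\infty$, we obtain $\sum_kr^{2k}\|y_k\|^2\le C\|u_0\|^2$. By \eqref{series}, the $d_k$ satisfy a bound of the same form. Remark~\ref{recover} gives $\|u_k\|\le Cr^{-k}\|u_0\|$. Letting $1/r$ decrease to $\max\{\bar\rho,\rho_\alpha\}$ proves the upper bound.
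\end{proof}

\begin{remark}
The equality $\rho_{\rm wc}=\bar\rho$ holds for every SPD matrix $\bar S$ if $\rho_\alpha\le\mu_{\max}$. This is immediate for $\alpha=0$. For $\alpha>0$ we have $\mu_{\max}\ge\rho_\alpha>\gamma$, so $\chi(1/\mu_{\max})<0$ and $L(1/\mu_{\max})$ has a negative eigenvalue. Then $L$ is singular somewhere in $(1,1/\mu_{\max})$, and $\bar\rho>\mu_{\max}\ge\rho_\alpha$.
\end{remark}

\subsection{Variable Shifts}
Now let step $k$ use $\PP(\alpha_k,S_k)$. With $x_*$ the solution of \eqref{ILS}, define
\[
E(u)=(x-x_*)^TH(x-x_*)+\|v+A_1x-b_1\|^2+\|w+A_2x-b_2\|^2 .
\]
This is the square of a norm of $u-u_*$, and it does not depend on the parameters of the splitting.

\begin{theorem}\label{shift}
Let $H$ be SPD, and let $\alpha_k\ge0$ and $S_k\in\R^{n\times n}$ be bounded sequences. Suppose that, for some $c>0$,
\[
S_k+S_k^T+(1-2\alpha_k)P\succeq cI\qquad(k\ge0).
\]
Then the iteration is well defined, and there is $\varrho<1$ such that $E(u_{k+1})\le\varrho E(u_k)$ for all $k$ and all $u_0$.
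\end{theorem}
\begin{proof}
Since $2/(\alpha_k+1)\ge1-2\alpha_k$, we have $X_k+X_k^T\succeq cI$, so $X_k$ is nonsingular. Consider step $k$, write $\alpha=\alpha_k$ and $\gamma=\alpha/(\alpha+1)$, and drop the index from the vectors. Formulas \eqref{traj} and \eqref{sy} remain valid for this step. They give
\begin{align*}
E(u_k)-E(u_{k+1})={}&-2d^THx-\|A_1d\|^2+\|A_2d\|^2\\
&+\|\hat v\|^2-\gamma^2\|\hat v+A_1d\|^2+\|\hat w\|^2-\gamma^2\|\hat w+A_2d\|^2
\end{align*}
and
\[
-d^THx=d^TS_kd+(1-\gamma)\|A_1d\|^2-\gamma\hat v^TA_1d+\hat w^TA_2d .
\]
Insert the second identity in the first and complete the squares, using $(1-\gamma^2)\alpha=\gamma(1+\gamma)$ and $1-2\gamma-\gamma^2-(1-\gamma^2)\alpha^2=1-2\alpha$. The result is
\begin{align*}
E(u_k)-E(u_{k+1})={}&d^T\bigl(S_k+S_k^T+(1-2\alpha)P\bigr)d\\
&+(1-\gamma^2)\bigl(\|\hat v-\alpha A_1d\|^2+\|\hat w+A_2d\|^2\bigr).
\end{align*}
Because the shifts are bounded, the right side is at least a fixed positive multiple of $\|d\|^2+\|\hat v\|^2+\|\hat w\|^2$. Because $Hx=\gamma A_1^T\hat v-A_2^T\hat w-X_kd$ and the $X_k$ are bounded, $E(u_k)$ is at most a fixed multiple of the same sum. The claim follows.
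\end{proof}

For example, the shifts may vary arbitrarily in $[0,1/2]$ when the $S_k$ are bounded and uniformly positive definite. If $n\ge2$ and $A_2$ has a nontrivial null space, the periodic sequences of Theorem~\ref{main}(c) show that $1/2$ cannot be increased.

\section{Illustrative Examples}\label{sec5}
Both examples are worked in exact arithmetic.

\begin{example}
Let $A_1=4I_2$, $A_2=I_2$ and $b=0$. Then $H=15I_2$, $\mu_{\min}=1/16$ and $\alpha_*=17/30$. Take $\alpha=3$ and use the following matrices cyclically:
\[
S_0=\begin{bmatrix}2&-7\\-7&26\end{bmatrix},\quad
S_1=\begin{bmatrix}7&12\\12&21\end{bmatrix},\quad
S_2=\begin{bmatrix}26&7\\7&2\end{bmatrix},\quad
S_3=\begin{bmatrix}21&-12\\-12&7\end{bmatrix}.
\]
Each has trace $28$ and determinant $3$, so each is SPD and gives a convergent stationary method. Start from $v_0=(8,-4)^T$, $x_0=(-2,6)^T$ and $w_0=(2,-1)^T$. Algorithm~\ref{alg} gives $g_0=(30,-35)^T$, $d_0=(5,0)^T$ and
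\[
(v_1,x_1,w_1)=(Rv_0,Rx_0,Rw_0),\qquad R=\frac34\begin{bmatrix}1&1\\-1&1\end{bmatrix}.
\]
Since $S_k=R^kS_0R^{-k}$, every later step also multiplies the three blocks by $R$. Hence $u_{k+4}=-\frac{81}{64}u_k$, and the iteration diverges.

For these data, $M_2=2S-73I_2$. By Theorem~\ref{main}, $S=\frac{73}{2}I_2$ is the smallest lower bound on the symmetric parts that guarantees convergence for all bounded sequences at $\alpha=3$.
\end{example}

\begin{example}
In total least-squares, $A_2=\sigma I_n$, where $\sigma\ge0$ is less than the smallest singular value of $A_1$. Take $S=sI_n$ with $s>0$, as in the experiments of \cite{Kh}. Then $M_1\succ0$, and $M_2\succeq0$ is equivalent to
\[
\alpha\le\frac{\|A_1\|^2+\sigma^2+2s}{2(\|A_1\|^2-\sigma^2)} .
\]
For $n\ge2$, this is the exact range of shifts for which all the inner solves in Theorem~\ref{pcg}(a) give convergence. It contains the value $\alpha=10^{-5}$ used in \cite{Kh}. For that value, $\rho_\alpha<4\cdot10^{-5}$. By Theorem~\ref{rate}, no symmetric sequence $0\preceq S_k\preceq sI_n$ then has a larger convergence factor than the constant choice $sI_n$, provided that the latter factor is at least $4\cdot10^{-5}$.
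\end{example}

\section{Conclusions}\label{sec6}
For a fixed shift $\alpha\ge0$ and a fixed symmetric regularization matrix $S$, the BRS iteration converges exactly when $M_1\succ0$. For each uniquely solvable ILS problem with $n\ge2$, the additional inequality $M_2\succeq0$ is necessary and sufficient for convergence to persist under all bounded variations with symmetric parts at least $S$. The same inequality governs truncated inner PCG solves with preconditioners of bounded condition number. Unconditional convergence for a fixed SPD matrix thus extends to all bounded SPD sequences precisely for $\alpha\le\alpha_*$. We have not determined the exact worst-case factor when $\bar\rho<\rho_\alpha$, or the exact range of variable shifts when $A_2$ has full column rank.

\end{document}
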